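# How Little Can Each Agent Sample? The Limit of Federated Speedup in the Mixture Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning (FRL) promises that each agent needs fewer samples as more agents join. For the *virtual* environment, which averages the agents' transition kernels, one transition per agent is eventually enough. We ask where the speedup ends for the *mixture* environment, in which one agent's environment is drawn and then kept. Let $S$ be the number of states, $T$ the effective horizon and $\delta$ the heterogeneity of the kernels. Up to logarithmic factors, we prove that with unlimited agents,
$$m_0=\min\{\delta T,\sqrt{\delta ST}\}$$
simulator queries per agent are necessary and sufficient, both to evaluate a policy and to learn a near-optimal shared policy. We also determine the cost in agents. For a budget $m$ between $m_0$ and $T$, the number $N$ of agents needed for evaluation satisfies $\log N=\tilde\Theta(\min\{m_0,ST/m\})$. Agents can therefore sample far less than one trajectory each, but only if there are exponentially many of them. As a by-product, the value of an arbitrary, possibly nonreversible, Markov chain has approximate polynomial degree $\tilde\Theta(\min\{T,\sqrt{ST}\})$ in the worst case.

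## 1 Introduction

In FRL, agents that interact with different environments cooperate to learn one policy. Its performance can be measured in two ways. The virtual environment (Jin et al. 2022; Wang et al. 2023) selects a new agent's environment at every transition. The mixture environment selects one environment for the whole trajectory. Zhu and Gong (2025) argued that the mixture is the more meaningful target. For their single-loop federated actor-critic (SFAC), they gave a bound with a linear speedup in the number $N$ of agents and a residual error due to heterogeneity.

A linear speedup suggests that the work of each agent becomes negligible as $N$ grows. This is true for the virtual environment, because the averaged model can be estimated from one sample per agent. The mixture also depends on correlations between transitions of the *same* environment, and samples from different agents cannot reveal them. Averaging rollouts gives a linear speedup until each agent runs a single trajectory. This leads to our question: *can more agents reduce the local budget below one trajectory, and if so, how far and at what price?*

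Two difficulties arise. First, the usual way to shorten a horizon is Chebyshev approximation of matrix powers, which relies on a real spectrum. Chains induced by policies are generally nonreversible. Second, a lower bound must handle agents that adapt their queries and share all their data.

| Approach | Target | Transitions per agent as $N\to\infty$ | Trade-off with $N$ below one trajectory |
|---|---|---|---|
| Estimating the averaged model | Virtual | $1$ | Not applicable |
| Rollouts, as in Wang et al. (2024) and Labbi et al. (2026) | Mixture | One trajectory or more | Not covered |
| This paper | Mixture | $\tilde\Theta(\min\{\delta T,\sqrt{\delta ST}\})$ | Upper and lower bounds |

*Table 1: Local sampling budgets with unlimited agents.*

Our contributions are the following.

- **FME algorithm.** We design *Federated Mixture Evaluation* (FME), which uses two rounds of uploads and as few as $\tilde O(m_0)$ queries per agent. It needs no ergodicity or reversibility and has no error floor.
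- **Matching limits.** No number of agents can compensate for a budget below a constant multiple of $m_0$. Above this threshold, the value of $\log N$ used by FME is optimal up to logarithmic factors.

## 2 Related Works

**Federated reinforcement learning.** Linear speedups are known for identical environments (Khodadadian et al. 2022) and for the average return over heterogeneous environments (Wang et al. 2024; Zhu and Gong 2025; Labbi et al. 2026). The policy gradient methods among these use whole trajectories. SFAC uses single transitions, but its guarantee has a heterogeneity floor. None of these works determines the smallest local budget.

**Learning from many small samples.** Tian, Kong and Valiant (2017) learn a population of coins from a few tosses of each. Kwon et al. (2023) use moment matching for MDPs with few latent reward models. We allow every agent its own kernel. The logarithmic gain from additional agents resembles the range of extrapolation in the unseen species problem (Orlitsky, Suresh and Wu 2016).

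**Polynomial approximation.** For reversible chains, the $T$-th power of the kernel has an approximation of degree $\tilde O(\sqrt T)$ (Sachdeva and Vishnoi 2013; Apers and Sarlette 2019). Complex eigenvalues obstruct this argument (Banerjee, Sharma and Soman 2026). We instead approximate in the *entries* of the kernel.

Several ingredients come from earlier work. Our starting identity is a version of the local-time formulas of Brydges, van der Hofstad and König (2007) and Huang et al. (2018). Our dyadic splitting is in the spirit of quantum mean estimation (Montanaro 2015). The hard instance encodes a parity of OR-like gadgets. Its analysis follows the pattern of the XOR lemma for approximate degree (Sherstov 2012) and of degree–weight trade-offs (Bogdanov and Williamson 2017; Huang and Viola 2022). We prove the versions that we need.

## 3 Preliminaries

### 3.1 MDPs and the Mixture Environment

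The agents share a set $\mathcal S$ of $S$ states, a set of $A$ actions and a discount factor $\gamma$. Agent $i$ has a kernel $P_i$, rewards $r_i(s,a,s')\in[0,1]$ and an initial distribution $b_i$. For a stationary randomized policy $\pi$, define
$$J_i(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_i(s_t,a_t,s_{t+1}),\qquad J(\pi)=\frac1N\sum_{i=1}^N J_i(\pi).$$
The $N$ environments are fixed and unknown. Given an accuracy $\epsilon$ and a known heterogeneity bound $\delta$ (Assumption 1), put
$$H=\frac1{1-\gamma},\quad T=H\log\frac1\epsilon,\quad \lambda=\log(ST),\quad m_0=\min\{\delta T,\sqrt{\delta ST}\}.$$
The letter $C$ denotes large absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\lambda$.

When $i$ and $\pi$ are fixed, we write $P$, $r$ and $b$ for the induced transition matrix, expected reward vector and initial distribution. Then $J_i=(1-\gamma)\sum_t\gamma^t b^\top P^t r$.

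### 3.2 Sampling Budget and Learning Tasks

A *query* by agent $i$ returns either a draw from $b_i$, or a transition and its reward at a chosen state-action pair. An algorithm has *budget* $m$ if no agent ever makes more than $m$ queries. Adaptivity, communication and computation are unrestricted. Markovian sampling is a special case.

*Evaluation* asks for $J(\pi)$ to within $\epsilon$, for a given $\pi$. *Policy learning* asks for $\hat\pi$ with $J(\hat\pi)\ge\max_\pi J(\pi)-\epsilon$. An algorithm solves a task if it succeeds with probability at least $2/3$ on every admissible collection of environments.

## 4 Federated Mixture Evaluation

In FME, each agent reports one number whose expectation is close to $J_i(\pi)$. This number may be very large and of either sign. Averaging over agents removes the fluctuation.

**Local estimator for large heterogeneity: LocalTime.** The agent guesses which states a trajectory visits and how long it stays in each. It draws a seed $\xi=(R,z,\ell,\theta)$, where

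- $R$ is a uniform subset of $\mathcal S$ and $z$ is an independent uniform state;
- given these, $\ell\in[0,2T]^R$ and $\theta\in[0,2\pi)^{\mathcal S}$ are independent and uniform.

Define
$$\Omega=(1-\gamma)S2^S(2T)^{|R|}\,\mathbf 1\Big\{z\in R,\ \sum_s\ell_s\le2T\Big\}\le(8T)^S,$$
$$Y_s(t)=\gamma\,\mathbf 1\{t\in R\}\,e^{\mathrm i(\theta_t-\theta_s)},\qquad \bar Y_s=\sum_tP(s,t)Y_s(t).$$
A map $F:R\setminus\{z\}\to R$ is a *tree* if its iterates lead from every state of $R$ to $z$. With at most $S+1$ queries, the agent draws $x\sim b$, a reward $\hat r$ at $z$, and $F(s)\sim P(s,\cdot)$ for each $s\in R\setminus\{z\}$. It forms
$$\hat\Gamma=\mathbf 1\{x\in R,\ F\text{ is a tree}\}\ \hat r\,e^{\mathrm i(\theta_x-\theta_z)}\prod_{s\in R\setminus\{z\}}Y_s(F(s)).\tag{1}$$

The estimator takes a width $w\in(0,1]$ with $wT\ge S$, and uses the parameters
$$G=\lceil\log_4(wT/S)\rceil,\quad y=2^{-G},\quad g=2G+3,\quad B_0=(8T)^S(20e^4)^{gS},$$
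$$Q=\lceil\log_2(10B_0/\epsilon)\rceil,\quad D=4Q/y,\quad \nu=\lfloor m/(3D)\rfloor .$$
Lemma 2 provides a set $\mathcal C$ of $g$ complex numbers and $[0,1]$-valued functions $p_c$ such that
$$1-\bar Y_s=\sum_{c\in\mathcal C}c\,p_{s,c},\qquad p_{s,c}=\sum_tP(s,t)\,p_c(Y_s(t)).\tag{2}$$
One query at $s$, followed by a coin toss, yields a Bernoulli variable with mean $p_{s,c}$.

The agent also needs an interval $I_{s,c}\subseteq[0,1]$ of length $w$ containing $p_{s,c}$. For $w=1$ it uses $[0,1]$. For $w<1$ it computes one from a reference matrix $P_0$ whose rows are within total variation distance $w/2$ of those of $P$.

> **Algorithm 1: LocalTime**
> 1. Draw $\xi$. If $\Omega=0$, return $0$.
> 2. For $(s,c)\in R\times\mathcal C$, draw independent integers $j_{s,c}\ge1$ with $\Pr(j_{s,c}=j)=2^{-j}$. If their sum exceeds $Q$, return $0$.
> 3. Compute $\hat\Gamma$ by (1).
> 4. Let $f_{s,c}$ be the $j_{s,c}$-th polynomial of Lemma 3 for $(c,\ell_s,I_{s,c})$. Using fresh queries, form the unbiased estimate $\hat f_{s,c}$ of $f_{s,c}(p_{s,c})$ from Lemma 4, with parameters $k=4j_{s,c}/y$ and $\nu$.
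> 5. Return $X=\operatorname{Re}\big(\Omega\,\hat\Gamma\prod_{s,c}\hat f_{s,c}\big)$.

**Local estimator for small heterogeneity: Perturb.** When $\delta T\le S$, it is cheaper to expand around $P_0$. Let $k_0=\lceil44\delta T\rceil$, and let $\mathcal U_t$ be the family of subsets of $\{1,\dots,t\}$ of size at most $k_0$.

> **Algorithm 2: Perturb**
> 1. Draw $t\ge0$ with probability $(1-\gamma)\gamma^t$. If $t>2T$, return $0$.
> 2. Draw $U$ uniformly from $\mathcal U_t$, and walk $t$ steps from $x\sim b$. Steps outside $U$ are simulated from $P_0$. A step in $U$ is, with equal probabilities, a real query with weight $2$ or a $P_0$-step with weight $-2$.
> 3. Return the product $X$ of $|\mathcal U_t|$, the weights, and a reward queried at the final state.

**Algorithm summary.** The first round estimates an averaged kernel. The second uses it as a reference to evaluate the mixture.

> **Algorithm 3: FME**
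> 1. For each state, a separate group of $\lceil CS/\delta^2\rceil$ agents reports one transition each. The server broadcasts the empirical matrix $P_0$.
> 2. If $\delta T\le S$, all agents run Perturb. Otherwise they run LocalTime with budget $m-1$. Of the widths $\min\{1,4\delta\}$ and $1$ that Proposition 1 permits, they use the one with the smaller bound (3).
> 3. The server averages the $N$ reports.

## 5 Sample Complexity Analysis

We use two assumptions.

**Assumption 1 (Kernel Heterogeneity).** For some $\delta\in(0,1]$ and all $i,j,s,a$, we have $\|P_i(\cdot|s,a)-P_j(\cdot|s,a)\|_{TV}\le\delta$.

Taking $\delta=1$ allows arbitrary kernels. Rewards and initial distributions may always differ arbitrarily.

**Assumption 2 (Parameter Range).** We have $\epsilon\le1/10$, $\delta H\ge20$ and $S\ge20\log(1/\epsilon)$.

The condition on $\delta H$ means that heterogeneity can be felt within one horizon. We first state the guarantees of the local estimators.

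**Proposition 1.** *Let Assumption 2 hold and $wT\ge S$. If $w<1$, suppose that the rows of $P_0$ are within $w/2$ of those of $P$. If $m\ge C\lambda\sqrt{wST}$, then LocalTime makes at most $m$ queries, $|\mathbb EX-J_i|\le\epsilon/5$, and always*
$$\log|X|\le C\lambda\Big(S+\frac{\lambda wST}{m}+\mathbf 1\{w<1\}\sqrt{wST}\,\log\frac4w\Big).\tag{3}$$

**Proposition 2.** *Let Assumption 2 hold, and suppose that the rows of $P_0$ are within $2\delta$ of those of $P$. Then Perturb makes at most $C\delta T$ queries, $|\mathbb EX-J_i|\le\epsilon/5$, and always $\log|X|\le C\lambda\delta T$.*

The main results are the following upper and lower bounds.

**Theorem 1.** *Under Assumptions 1 and 2, FME solves evaluation with budget $m$ whenever*
$$C\lambda m_0\le m\le3T\qquad\text{and}\qquad\log N\ge C\lambda^2\min\{m_0,ST/m\}.$$
*For $m\ge3T$, rollouts solve evaluation whenever $N\ge C\epsilon^{-2}$. In both cases, policy learning is solvable with the same budget if $N$ is larger by a factor $(CAH/\epsilon)^{2SA}$.*

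**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 2 hold and $A=2$. If an algorithm with $N$ agents and budget $m$ solves evaluation or policy learning under Assumption 1, then*

1. *$m>c_0m_0$, whatever the value of $N$;*
2. *if $m\le c_0T$, then $\log N\ge c_0\min\{m_0,ST/m\}$.*

*This holds even when the rewards and the initial state are common and known.*

**Remark 1.** Take $\delta=1$, $S\le T$ and $N\ge C\epsilon^{-2}$. The optimal budget for evaluation is then
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{ST}+\frac{ST}{\log N}\Big\}\Big).$$
Rollouts give a linear speedup up to $N\approx\epsilon^{-2}$. The budget then stays of order $T$ until $N$ is exponential in $S$. After that it decreases like $1/\log N$, and it stops at $\sqrt{ST}$.

**Remark 2.** Theorem 2 covers Markovian sampling, and hence SFAC, for the two tasks defined here. It makes no claim about finding stationary points. FME uses a simulator, and the policy search in Theorem 1 is exhaustive.

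**Corollary 1.** *Under Assumption 2, consider polynomials in the entries of $P$ that approximate $(1-\gamma)b^\top(I-\gamma P)^{-1}r$ within $\epsilon/2$ on all $S\times S$ stochastic matrices. In the worst case over $b$ and $r$, their least degree is $\tilde\Theta(\min\{T,\sqrt{ST}\})$.*

### 5.1 Proof Sketch

**Separating the rows.** A path is determined by its last-exit tree and the lists of its other transitions. These lists interact only through flow conservation, which the angles $\theta$ enforce. Given the seed, the rows of $P$ therefore enter through the tree and the scalar factors $e^{-\ell_s(1-\bar Y_s)}$.

**Sharing the degree.** The weight $\Omega$ forces an accuracy of $e^{-\tilde O(S)}$. Approximating every factor to this accuracy separately would cost total degree about $S\sqrt T$. Truncating the product as a whole costs only $\tilde O(\sqrt{ST})$. Estimating the resulting polynomial of degree $D$ from $m$ samples costs a factor $e^{O(D^2/m)}$, which produces the term $ST/m$.

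**Hiding a parity.** The hard environment has about $\min\{S,\delta T\}$ slow layers, and its return depends on the product of their signs. A small amount of prior mass on faster layers hides each sign from a limited number of queries. No agent can query most layers heavily, so the product stays hidden.

## 6 Conclusion

We have determined, up to logarithmic factors, the smallest local budget for learning in the mixture environment and its trade-off with the number of agents for evaluation. The virtual environment needs one transition per agent, while the mixture needs $\min\{\delta T,\sqrt{\delta ST}\}$. We have not removed the logarithmic gaps, nor shown that the same trade-off is achievable without a simulator.

## Supplementary Materials

### A. Key Lemmas

We use four classical facts. The first three are in DeVore and Lorentz (1993), and the last is Lemma 17.5.1 of Cover and Thomas (2006). Here $\|f\|_I$ is the supremum of $|f|$ on $I$.

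- **(Favard)** A real $2\pi$-periodic $C^j$ function $h$ is uniformly within $\frac\pi2n^{-j}\|h^{(j)}\|_{\mathbb R}$ of a trigonometric polynomial of degree less than $n$.
- **(Bernstein)** If $\deg f\le k$, $z\in\mathbb C$ and $\sigma=(|z-a|+|z-b|)/(b-a)$, then $|f(z)|\le(\sigma+\sqrt{\sigma^2-1})^k\|f\|_{[a,b]}$.
- **(Markov)** If $\deg f\le d$, then $\|f'\|_{[0,a]}\le(2d^2/a)\|f\|_{[0,a]}$.
- **(Binomial)** If $0<j<n$ and $p=j/n$, then $\binom njp^j(1-p)^{n-j}\ge(8np(1-p))^{-1/2}$.

**Lemma 1 (Local Times).** *We have $0\le J_i-\mathbb E\big[\Omega\,\hat\Gamma\prod_{s\in R}e^{-\ell_s(1-\bar Y_s)}\big]\le\epsilon^2$.*

*Proof.* Start the chain from $b$ and stop it with probability $1-\gamma$ after each visit. Then $J_i$ is the expectation of $r$ at the final state. Give each visit an independent $\mathrm{Exp}(1)$ duration. The total duration is exponential with mean $H$, so it exceeds $2T$ with probability $\epsilon^2$.

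We recall the bijection behind the classical BEST theorem. Take a path from $x$ to $z$ with range $R$. For each $s\in R$, list in order the states entered immediately after visits to $s$. For $s\ne z$, remove the last entry and call it $F(s)$. For every $s\in R$, the remaining list $\sigma_s$ has length one less than the number of visits to $s$. Last-visit times increase along $F$, so $F$ is a tree. Regarding all entries, including $F(s)$, as edges leaving $s$, we have
$$\operatorname{in}(s)+\mathbf 1\{s=x\}=\operatorname{out}(s)+\mathbf 1\{s=z\}\qquad(s\in R).\tag{4}$$

Conversely, take a tree and lists satisfying (4). Append $F(s)$ to $\sigma_s$ and follow the lists from $x$. By (4), the walk can get stuck only at $z$. At that time, again by (4), every state with an exhausted list has had all its incoming edges used. If all edges into $F(s)$ have been used, then the list of $s$ is exhausted. Induction outward from the root shows that all lists are exhausted. The correspondence is therefore a bijection.

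Now expand
$$e^{-\ell_s(1-\bar Y_s)}=\sum_{k\ge0}\frac{e^{-\ell_s}\ell_s^k}{k!}\sum_{\sigma_s\in R^k}\ \prod_{t\in\sigma_s}\gamma P(s,t)e^{\mathrm i(\theta_t-\theta_s)}.$$
These series converge absolutely. Multiply them together and by $(1-\gamma)\mathbb E[\hat\Gamma\mid\xi]$. Averaging over $\theta$ keeps exactly the terms that satisfy (4). Each surviving term is the probability of a stopped path, times $r(z)$, times the joint Gamma density of the times it spends in the states of $R$.

The rest of $\Omega$ converts the average over $(R,z,\ell)$ into a sum over $R$ and $z\in R$ and an integral over $\sum_s\ell_s\le2T$. The expectation in the lemma is thus the expected final reward restricted to total duration at most $2T$. ∎

**Lemma 2 (Dyadic Splitting).** *For $y=2^{-G}$, let*
$$\mathcal C=\{2,\pm\mathrm iy\}\cup\{a^2/4\pm\mathrm ia:\ a=2^{-j},\ 0\le j<G\}.$$
*There are functions $p_c$ from the closed unit disk to $[0,1]$ such that $1-Y=\sum_{c\in\mathcal C}c\,p_c(Y)$.*

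*Proof.* Write $1-Y=v+\mathrm iu$. Then $|u|\le1$ and $u^2/2\le v\le2$. If $|u|\le y$, give weight $|u|/y$ to $\pm\mathrm iy$, with the sign of $u$. Otherwise choose the scale $a$ with $a/2<|u|\le a$, and give weight $|u|/a$ to $a^2/4+\mathrm ia\operatorname{sgn}u$. This contributes real part $a|u|/4\le u^2/2\le v$. In both cases the remainder lies in $[0,2]$, and we assign it to $c=2$. All other weights are zero. ∎

**Lemma 3 (Polynomial Expansion).** *Let $c\in\mathcal C$ and $\ell\ge0$, and let $I\subseteq[0,1]$ have length $w$. There are polynomials $f_j$ with $e^{-\ell cp}=\sum_{j\ge1}2^{-j}f_j(p)$ on $I$ and*
$$\deg f_j\le4j/y,\qquad\|f_j\|_I\le20\cdot2^{-j}e^{2w\ell y^2}.$$

*Proof.* Write $I=[p_0,p_0+w]$ and $p=p_0+w(1-\cos\alpha)/2$. Set $h(\alpha)=e^{-\ell cp}$ and $c_1=\operatorname{Re}c\ge0$. For $|\operatorname{Im}\alpha|\le y$, the Cauchy–Schwarz inequality gives
$$\operatorname{Re}(c\cos\alpha)\le\sqrt{c_1^2+|c|^2\sinh^2y}\le c_1+4y^2.$$
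The second step uses $\sinh y\le1.2y$ and the fact that either $|c|^2\le4.25c_1$ or $c=\pm\mathrm iy$. Hence $|h|\le M:=e^{2w\ell y^2}$ on this strip. Cauchy's estimate gives $\|h^{(j)}\|_{\mathbb R}\le Mj!/y^j$.

Apply Favard's inequality with $n=4j/y$ to the real and imaginary parts of $h$. Their best approximants are even, so they are polynomials in $p$. We obtain $h_j$ of degree at most $4j/y$ with error at most $\pi Mj!/(4j)^j\le4M4^{-j}$. Put $h_0=0$ and $f_j=2^j(h_j-h_{j-1})$. ∎

**Lemma 4 (Unbiased Estimation).** *Let $k,\nu\ge1$ be integers and $\deg f\le k$. From $2\nu k$ independent Bernoulli$(p)$ samples one can form an unbiased estimate $\hat f$ of $f(p)$ with $|\hat f|\le4e^{k/\nu}\|f\|_{[0,1]}$. Moreover, $\|f\|_{[0,1]}\le(4/w)^k\|f\|_I$ for every interval $I\subseteq[0,1]$ of length $w$.*

*Proof.* The last claim is Bernstein's inequality with $\sigma\le2/w$.

For the first, normalize $\|f\|_{[0,1]}=1$, put $n=2\nu k$, and write $f(p)=\sum_j\beta_j\binom njp^j(1-p)^{n-j}$. Output $\beta_j$ on observing $j$ successes. This is unbiased, and $|\beta_0|,|\beta_n|\le1$.

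Fix $0<j<n$ and set $p=j/n$, $\zeta=1-p+pe^{\mathrm i\phi}$ and $z=pe^{\mathrm i\phi}/\zeta$. Fourier inversion gives
$$\beta_j\binom njp^j(1-p)^{n-j}=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm ij\phi}\zeta^nf(z)\,d\phi.$$
Let $h=\sqrt{1-|\zeta|^2}$. Since $|z|+|1-z|=1/|\zeta|$, Bernstein's inequality yields
$$|\zeta^nf(z)|\le(1-h^2)^{(n-k)/2}(1+h)^k\le e^{kh-nh^2/4}\le e^{k/\nu-nh^2/8}.$$
Also $h^2=2p(1-p)(1-\cos\phi)\ge4p(1-p)\phi^2/\pi^2$. The right side of the inversion formula therefore has modulus at most $e^{k/\nu}\sqrt{\pi/(2np(1-p))}$. The binomial bound gives $|\beta_j|\le2\sqrt\pi\,e^{k/\nu}$. ∎

### B. Proof of Proposition 1

The parameters satisfy $wTy^2\le S$, $1/y\le2\sqrt{wT/S}$, $g=O(\lambda)$ and $Q=O(\lambda S)$. Hence
$$S+1\le D=O(\lambda\sqrt{wST}).$$
The hypothesis on $m$ gives $m\ge3D$, so $\nu\ge\max\{1,m/(6D)\}$. The values of $k$ in step 4 sum to at most $D$. The number of queries is therefore at most $S+1+2\nu D\le m$.

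Fix a seed with $\Omega\ne0$. Write $\mathbf j=(j_{s,c})$, with sum $|\mathbf j|$. By (2) and Lemma 3,
$$\prod_{s\in R}e^{-\ell_s(1-\bar Y_s)}=\sum_{\mathbf j}2^{-|\mathbf j|}\prod_{s,c}f_{s,c}(p_{s,c}),$$
where $f_{s,c}$ depends on $j_{s,c}$. Since $\sum_{s,c}2w\ell_sy^2\le4gS$, we also have
$$\Omega\prod_{s,c}\|f_{s,c}\|_{I_{s,c}}\le B_0\,2^{-|\mathbf j|}.\tag{5}$$

Step 2 draws $\mathbf j$ with probability $2^{-|\mathbf j|}$. Given $(\xi,\mathbf j)$, all the estimates are independent, and $|\hat\Gamma|\le1$. Thus $\mathbb EX$ differs from the expectation in Lemma 1 only through the terms with $|\mathbf j|>Q$. By (5), these contribute at most $B_02^{-Q}\le\epsilon/10$. The total bias is at most $\epsilon/10+\epsilon^2\le\epsilon/5$.

Finally, Lemma 4 and (5) give $|X|\le B_04^{gS}e^{6D^2/m}$ when $w=1$. When $w<1$ there is an additional factor $(4/w)^D$. This proves (3). ∎

### C. Proof of Proposition 2

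Let $E=P-P_0$, so that $\|E\|_{\infty\to\infty}\le4\delta$. Expand $(P_0+E)^t$ according to the set $U$ of positions holding $E$. Given $t\le2T$, the output is unbiased for the part of $b^\top P^tr$ with $|U|\le k_0$. The omitted part has absolute value at most
$$\sum_{k>k_0}\binom tk(4\delta)^k\le\sum_{k>k_0}\Big(\frac{8e\delta T}k\Big)^k\le2^{-k_0}\le\frac\epsilon{10}.$$
Also $\Pr(t>2T)\le\epsilon^2$. At most $k_0+2$ queries are made, and $|X|\le2^{k_0}|\mathcal U_t|\le(4T+2)^{k_0}$. ∎

### D. Proof of Theorem 1

**The reference matrix.** Apply Hoeffding's inequality with a union bound over states and subsets of $\mathcal S$. With probability at least $0.99$, every row of $P_0$ is within $\delta$ of the average row of the group that sampled it. By Assumption 1, it is then within $2\delta$ of the corresponding row of every agent. This round uses $O(S^2/\delta^2)\le e^{C\lambda}$ agents. We condition on such a $P_0$.

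**The size of the reports.** We claim that $|X|\le W$, where
$$\log W\le C\lambda^2\min\{m_0,ST/m\}.$$
If $\delta T\le S$, then $m_0=\delta T\le S\le3ST/m$, and the claim follows from Proposition 2.

Suppose instead that $\delta T>S$. The width $w=\min\{1,4\delta\}$ is permitted, and (3) is at most $C\lambda\sqrt{wST}\log(4/w)$. This quantity is at most $C\lambda^2m_0$, because $1/w\le T$. It is also at most $C\lambda\sqrt{ST}$. There are two cases.

- If the width $1$ is not permitted, then $m=O(\lambda\sqrt{ST})$, so $\lambda\sqrt{ST}=O(\lambda^2ST/m)$.
- If it is permitted, then (3) with $w=1$ is $O(\lambda^2ST/m)$, because $m\le3T$.

FME uses the better width, which proves the claim.

**Evaluation.** The reports are independent and each has bias at most $\epsilon/5$. By Chebyshev's inequality, $N\ge CW^2/\epsilon^2$ suffices. Assumption 2 gives $\min\{m_0,ST/m\}\ge\log(1/\epsilon)$, so the hypothesis on $N$ covers both rounds. For $m\ge3T$, each agent reports the normalized return of $\lceil2T\rceil$ steps. This has $W=1$ and bias at most $\epsilon^2$.

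**Policy learning.** Run the first round for every state-action pair, with groups of size $\lceil C(S+\log A)/\delta^2\rceil$. By convexity, this gives a valid reference matrix for every policy.

By coupling, policies within total variation distance $\epsilon/(3H)$ at every state have returns within $\epsilon/3$. Take a net $\Pi$ of this precision with $|\Pi|\le(CAH/\epsilon)^{SA}$. Each agent evaluates an independent uniform policy $\pi_i\in\Pi$, and the server maximizes
$$\hat J(\pi)=\frac{|\Pi|}N\sum_i\mathbf 1\{\pi_i=\pi\}X_i.$$
Each estimate has bias at most $\epsilon/5$ and variance at most $|\Pi|W^2/N$. If $N\ge C|\Pi|^2W^2/\epsilon^2$, all estimates are within $0.3\epsilon$ of their targets with probability at least $0.9$. The loss is then at most $0.6\epsilon+\epsilon/3<\epsilon$. ∎

### E. Proof of Theorem 2

**The environments.** Set $n=\lfloor\min\{S,\delta T\}/4\rfloor$ and $q=4n/T$. Assumption 2 gives
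$$n\ge\min\{S,\delta T\}/5\ge4\log(1/\epsilon),\qquad q\le\delta,\qquad 2n+3\le S,\qquad\gamma\ge0.95.$$
Use an initial state and states $(j,\sigma)$ with $1\le j\le n+1$ and $\sigma=\pm1$. Any further states are unreachable and absorbing. At the initial state, action $\sigma\in\{\pm1\}$ leads to $(1,\sigma)$. Actions have no other effect.

An environment is specified by $x\in[-\delta,\delta]^n$. From $(j,\sigma)$ with $j\le n$, the chain moves to $(j+1,\sigma\operatorname{sgn}x_j)$ with probability $|x_j|$, and otherwise stays. The state $(n+1,\sigma)$ is absorbing with reward $(1+\sigma)/2$. All other rewards are $1/2$. Any collection of these environments satisfies Assumption 1.

The holding times are geometric, so the return is
$$\frac12+\frac\gamma2\big(\pi(+)-\pi(-)\big)\Phi(x),\qquad\Phi(x)=\prod_{j=1}^n\frac{\gamma x_j}{1-\gamma+\gamma|x_j|},\tag{6}$$
where $\pi(\pm)$ are the action probabilities at the initial state. For $x\in\{\pm q\}^n$,
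$$|\Phi(x)|\ge e^{-n/(\gamma Hq)}\ge\epsilon^{1/3}\ge4.6\epsilon.\tag{7}$$

Write $[v]$ for the point mass at $v$, and $\|\cdot\|$ for the total mass of the absolute value of a signed measure. A query in layer $j\le n$ is equivalent to a draw from $L_{x_j}$, where $L_v=(1-|v|)[0]+|v|[\operatorname{sgn}v]$. Other queries reveal nothing.

**One layer.** Put $\eta=2^{-20}$ and assume $m\le\eta^2T/16$. Define
$$u=\lfloor4m/n\rfloor,\qquad d=\Big\lfloor\eta^3\min\Big\{\frac1{uq},\sqrt{\frac\delta q}\Big\}\Big\rfloor,\qquad a=\max\Big\{q,\frac{2d^2q}\eta\Big\},$$
with $1/0=\infty$. Then $uq\le\eta^2$, $a\le\delta$ and $ua/(d+1)\le2\eta^2$.

By Markov's polynomial inequality, $|f(q)-f(0)|\le\eta\|f\|_{[0,a]}$ whenever $\deg f\le d$. The Hahn–Banach and Riesz theorems give a signed measure $\rho$ on $[0,a]$ with $\|\rho\|\le\eta$ such that $[q]-[0]-\rho$ annihilates these polynomials. Let $\check\rho$ be its reflection through $0$, and put
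$$\psi_0=\tfrac12([q]-[-q]),\qquad\beta=\tfrac12(\rho-\check\rho),\qquad\psi=\psi_0-\beta.$$
Then $\|\beta\|\le\eta$ and $\|\psi\|\le2$.

For $v\ge0$, we have $L_{\pm v}=[0]+v([\pm1]-[0])$. The coefficient of $v^k$ in $L_{\pm v}^{\otimes u}$ therefore has norm at most $\binom uk2^k$. The terms with $k\le d$ are annihilated, so
$$\zeta:=\Big\|\int L_v^{\otimes u}\,\psi(dv)\Big\|\le2\sum_{k>d}\binom uk(2a)^k\le2\sum_{k>d}(\eta/4)^k\le\eta^{d+1}.\tag{8}$$
Moreover, $\zeta=0$ if $u\le d$.

**Two priors.** For $B\subseteq\{1,\dots,n\}$, let $\Psi_B$ be the product measure with factor $\beta$ in the coordinates of $B$ and factor $\psi$ elsewhere. Then $\psi_0^{\otimes n}=\sum_B\Psi_B$. Define $\Psi=\sum_{|B|\le n/2}\Psi_B$. We have
$$\|\Psi-\psi_0^{\otimes n}\|\le4^n\eta^{n/2}=2^{-8n}\le\epsilon^{20}.\tag{9}$$
Changing the sign of $x_1$ negates both $\Psi$ and $\Phi$. Let $\mu_+$ and $\mu_-$ be the normalized positive and negative parts of $\Psi$. They are reflections of each other, and $\mu_+-\mu_-=2\Psi/\|\Psi\|$.

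By (9), $\mu_+$ gives mass at least $1-3\epsilon^{20}$ to the points of $\{\pm q\}^n$ with positive product. Draw the $N$ environments independently from $\mu_+$. With probability at least $0.99$, the fraction outside this set is at most $300\epsilon^{20}\le\epsilon/10$. In that event, (7) shows that the average of $\Phi$ over the agents is at least $4\epsilon$. Under $\mu_-$, it is at most $-4\epsilon$ with the same probability.

By (6), a correct evaluation of the policy with $\pi(+)=1$ reveals the sign of this average. So does the more likely initial action of an $\epsilon$-optimal policy. An algorithm for either task therefore identifies the prior with probability at least $0.66$. Its output laws under the two priors have total variation distance at least $0.32$.

**Adaptive queries.** Let $\tau$ be a deterministic test that makes at most $m$ queries to one environment and outputs a value in $[-1,1]$. Generate its answers from independent stacks of $m$ samples, one stack per layer.

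Fix $B$ with $|B|\le n/2$. Let $U$ be the set of layers outside $B$ that the test queries at most $u$ times. Fewer than $n/4$ layers receive more than $u$ queries, so $|U|\ge n/4$.

For a fixed set $V$, the function $\tau\,\mathbf 1\{U=V\}$ depends on each stack in $V$ only through its first $u$ entries. Indeed, it is zero as soon as a further entry is requested. By (8) and the product structure of $\Psi_B$, its expectation, integrated against $\Psi_B$, has absolute value at most $2^n\zeta^{|V|}$. Summing over $V$ and $B$ gives
$$\Big|\int\mathbb E_x\tau\ \Psi(dx)\Big|\le8^n\zeta^{n/4}\le4^{-n(d+1)}.$$

Now change the agents' priors from $\mu_+$ to $\mu_-$ one at a time. At each change, fix the other agents' stacks and the algorithm's random bits. What remains is a test of the kind just considered. The two output laws therefore have total variation distance at most $N8^n\zeta^{n/4}/\|\Psi\|\le2N4^{-n(d+1)}$. Since this distance is at least $0.32$,
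$$\zeta>0\qquad\text{and}\qquad N\ge0.16\cdot4^{n(d+1)}\ge2^{n(d+1)}.\tag{10}$$

**The two claims.** Note that $m_0\le T$ and $m_0\le\sqrt{5n\delta T}$. If $m\le c_0m_0$ with $c_0$ small, then $u\le\eta^3\sqrt{\delta/q}$. This also gives $u^2q\le\eta^3$. Hence $u\le d$ and $\zeta=0$, contradicting (10). This proves the first claim.

For the second, $uq\le16m/T$ gives
$$n(d+1)\ge\max\Big\{n,\ \eta^3\min\Big\{\frac{nT}{16m},\frac{\sqrt{n\delta T}}2\Big\}\Big\}.$$
If $S\le\delta T$, use $n\ge S/5$ in the second term. Otherwise $n\ge\delta T/5=m_0/5$. In both cases, (10) yields $\log N\ge c_0\min\{m_0,ST/m\}$. ∎

### F. Proof of Corollary 1

If $T\ge S$, the expectation of LocalTime with $w=1$ is a polynomial in the entries of $P$. It has degree $O(\lambda\sqrt{ST})$ and error at most $\epsilon/5$. If $T<S$, truncate the discounted series at degree $\lceil2T\rceil$.

Conversely, a polynomial of degree $m$ has a bounded unbiased estimator that uses $m$ queries: choose a random monomial, estimate each factor by the indicator of an independent transition, and reweight. With sufficiently many agents, an $\epsilon/2$-approximation would thus solve evaluation on the instances of Section E with $\delta=1$. That section then gives $m>c_0\min\{T,\sqrt{ST}\}$. ∎
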